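# The number of partitions of N points in k dimensions into clusters with disjoint convex hulls

Claude

*Autonomous unpublished manuscript*

**1.** Let $X$ be a set of $N$ points in Euclidean space $E_k$. A partition of $X$ into non-empty clusters is *separable* if the convex hulls of the clusters are pairwise disjoint. The set is in *general position* if any $k+1$ or fewer of its points are affinely independent. Harding (1) showed that hyperplanes divide such a set in exactly

$$\nu_k(N)=\sum_{i=0}^{k}\binom{N-1}{i}$$

ways, the trivial division included, whatever the configuration. His motive came from Cluster Analysis. Many clustering criteria have separable optima, and he wished to know how far this fact reduces the number of candidates. His formula settles the matter for two clusters, and leaves two questions:

(i) How many separable partitions has $X$ altogether, and how much does this number, $s(X)$, depend on the configuration?

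(ii) How large can the number $s_p(X)$ of separable partitions into exactly $p$ clusters be, when $p$ is allowed to grow with $N$?

On a line $s(X)=2^{N-1}$, and in the plane $s(X)$ is still only exponential in $N$ (3), (4). For $k\ge3$ the known estimate $s_p(X)\le N^{O(p^2)}$ is sharp for fixed $p$ (2), but it says nothing once $p$ is much larger than $\sqrt N$. The number of all partitions of $X$ is $N^{(1-o(1))N}$, and I know of no earlier bound $s(X)\le N^{(1-c)N}$ valid for all configurations in any dimension $k\ge 3$.

We answer (i) for every fixed $k\ge3$ and every set in general position, up to a factor exponential in $N$. To this accuracy the answer is again independent of the configuration. We answer (ii) for fixed $k\ge4$ and $2\le p\le N/2$, up to a constant factor in the logarithm.

Logarithms are natural. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $k$ and may change from line to line.

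**2.** Our main result concerns Question (i).

**Theorem 1.** *Let $k\ge3$ and $h=\lceil k/2\rceil$. There is a constant $K=K(k)$ such that every set $X$ of $N$ points in general position in $E_k$ satisfies*

$$K^{-N}N^{(1-1/h)N}\le s(X)\le K^{N}N^{(1-1/h)N}. \tag{A}$$

*Moreover every set $X$ of $N$ points in $E_k$, in general position or not, satisfies*

$$s_p(X)\le K^N p^{(1-1/h)N}\qquad(1\le p\le N). \tag{B}$$

The lower bound is easy. Since $2h\le k+1$, two disjoint sets of at most $h$ points each are faces of one simplex, so their hulls are disjoint. Take $h$ disjoint subsets of size $m=\lfloor N/h\rfloor$, match the first with each of the others, and leave the remaining points as singletons. This gives $(m!)^{h-1}$ separable partitions, which is enough.

The upper bound in (A) follows by summing (B) and enlarging $K$, so it remains to prove (B). We regard $X$ as a subset of $E_{2h}$ and put $q=h+1$. Two $q$-tuples of points *meet* if their convex hulls intersect. We write $\pi_i$ for deletion of the $i$th entry of a tuple, and $S^-$ for the tuple $S$ without its last entry.

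The idea is to reveal a random separable partition gradually. A random $q$-tuple whose last entry is hard to predict from the others is fairly likely to meet an independent copy of itself. Tuples from different clusters never meet, so each tuple revealed must give information about the next. We shall deduce that, among $m$ clusters, each point after the $h$th in a cluster has in effect only $O(Nm^{-1/h})$ choices.

There are four lemmas. The first two are variants of known results (see §6), and are proved here in the form required.

**Lemma 1.** *Let $V_1,\dots,V_q$ be disjoint finite sets whose elements are placed at points of $E_{2h}$, not necessarily distinct. Let $F\subseteq V_1\times\dots\times V_q$, and suppose that no two members of $F$ which differ in every entry meet. Then $|F|\le2\sum_i|\pi_iF|$.*

*Proof.* A small perturbation puts the elements in general position and preserves the hypothesis. Call the members of $V_1\times\dots\times V_q$ *transversals*, and regard them also as sets. Let $\mathbb F$ be the field of rational functions over $GF(2)$ in indeterminates $t_v$, one for each element $v$.

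Suppose that the inequality fails. By counting equations, there is then a non-zero $\mathbb F$-valued function $z$ on the transversals, supported on $F$, such that

$$\sum_{v\in V_i}z(\rho\cup v)=\sum_{v\in V_i}t_v\,z(\rho\cup v)=0 \tag{C}$$

for every $i$ and every $\rho\in\prod_{j\ne i}V_j$. For any placement in general position put

$$Q=\sum_{\{\sigma,\tau\}}z(\sigma)z(\tau)\prod_{i=1}^q(t_{\sigma_i}+t_{\tau_i}),$$

summed over the unordered pairs of disjoint transversals that meet. For the given placement $Q=0$. We show that $Q$ is independent of the placement, and then find a placement with $Q\neq0$.

For a set $D$ of $2h+1$ elements let $\Delta_D$ be its affine determinant. A set $U$ of $2h+2$ elements has, up to scale, one affine dependence, in which $v$ has coefficient $\pm\Delta_{U\setminus v}$. The signs define the *Radon partition* of $U$. Two disjoint transversals meet exactly when they form the Radon partition of their union.

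The $\Delta_D$ are irreducible and pairwise non-proportional, so the common zeros of any two have codimension at least two. Any two placements in general position can therefore be joined by a path having finitely many degenerate moments, with just one $\Delta_D$ vanishing at each. At such a moment the affine dependence of $D$ divides it into parts $\rho,\tau$ with $|\rho|<|\tau|$. If $\Delta_D$ changes sign, then for each $v\notin D$ the Radon partition of $D\cup v$ switches between $\{\rho\cup v,\tau\}$ and $\{\rho,\tau\cup v\}$, and no other Radon partition changes. This can affect $Q$ only if $\tau$ is a transversal and $\rho\in\prod_{j\neq i}V_j$ for some $i$. The change in $Q$ is then

$$z(\tau)\prod_{j\ne i}(t_{\rho_j}+t_{\tau_j})\sum_{v\in V_i}z(\rho\cup v)(t_v+t_{\tau_i}),$$

where we have included the vanishing term $v=\tau_i$. By (C) the change is zero.

Now place the elements on the curve $(s,s^2,\dots,s^{2h})$, with all of $V_1$ first, then $V_2$, and so on. Radon partitions on this curve alternate. Thus disjoint transversals meet exactly when they can be named $\sigma,\tau$ so that $\sigma_i<\tau_i$ for all $i$. It follows that $Q=B(z,z)$, where $B=B_1\otimes\dots\otimes B_q$ and

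$$B_i(f,g)=\sum_{u<v\ \text{in}\ V_i}f(u)g(v)(t_u+t_v).$$

Let $Z_i$ be the space of functions $f$ on $V_i$ with $\sum f(v)=\sum t_vf(v)=0$. By (C), $z\in Z_1\otimes\dots\otimes Z_q$; in particular each $|V_i|\ge3$. The form $B_i$ is symmetric on $Z_i$, because

$$B_i(f,g)+B_i(g,f)=\sum_{u,v}f(u)g(v)(t_u+t_v)=0.$$

Let $a=a_i$ and $b=b_i$ be the first two elements of $V_i$. For each other $v\in V_i$, let $f_v$ take the values $t_b+t_v$, $t_a+t_v$, $t_a+t_b$ at $a,b,v$ respectively, and vanish elsewhere. These functions form a basis of $Z_i$, and

$$\gamma_v:=B_i(f_v,f_v)=(t_a+t_b)(t_a+t_v)(t_b+t_v).$$

Write $z=\sum_J c_J\,f_{v_1}\otimes\dots\otimes f_{v_q}$, where $J=(v_1,\dots,v_q)$. Since $B$ is symmetric and the characteristic is two,

$$Q=\sum_Jc_J^2\,\gamma_{v_1}\cdots\gamma_{v_q}.$$

Derivatives of squares vanish in $\mathbb F$. For basis indices $v\in V_i$ and $v'$, the derivative $\partial\gamma_{v'}/\partial t_v$ is $(t_{a_i}+t_{b_i})^2$ if $v'=v$, and zero otherwise. Differentiating $Q$ with respect to $t_{v_1},\dots,t_{v_q}$ therefore gives $c_J^2\prod_i(t_{a_i}+t_{b_i})^2$. Some $c_J$ is non-zero, so $Q\ne0$, a contradiction. ∎

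**Lemma 2.** *Let $F\subseteq X^q$ be non-empty. The number $I(F)$ of ordered pairs of members of $F$ that meet, equal members being allowed, satisfies*

$$I(F)\ge c\,|F|^{q+1}\Big/\prod_{i=1}^q|\pi_iF|.$$

*Proof.* Put $n=|F|$ and $r_i=|\pi_iF|\le n$. Let $V_i$ consist of $4q$ copies of each point of $X$, and retain each element of $V_i$ independently with probability $r_i/n$. Let $G$ be the set of tuples of retained elements which are copies of members of $F$. With $\lambda_i=4qr_i/n$ and $\lambda=\prod\lambda_i$, we have

$$\mathbb E|G|=n\lambda,\qquad \mathbb E|\pi_iG|\le r_i\lambda/\lambda_i=n\lambda/(4q).$$

The expected number of pairs in $G$ which differ in every entry and meet is at most $I(F)\lambda^2$. Delete one member of each such pair, apply Lemma 1, and take expectations. This gives $n\lambda-I(F)\lambda^2\le n\lambda/2$, so $I(F)\ge n/(2\lambda)$, as required. ∎

We next pass from sets to distributions. Let $H$ denote Shannon entropy.

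**Lemma 3.** *Let $S$ be a random element of $X^q$ whose law $\mu$ is invariant under permutations of the entries. Put*

$$\eta=q\log N-H(S),\qquad \zeta=h\log N-H(S^-),\qquad \xi=\eta-\zeta.$$

*Then the probability $\delta$ that two independent copies of $S$ meet satisfies*

$$\delta\ge c\exp(\zeta/2-h\xi). \tag{D}$$

*Proof.* Note that $\delta>0$, since the copies may coincide. On the support of $\mu$ define

$$f_0(\sigma)=N^q\mu(\sigma),\qquad f_i(\sigma)=N^h\,\mathbb P(\pi_iS=\pi_i\sigma)\quad(1\le i\le q),$$

and let $a_i=\lfloor\log f_i\rfloor$. Then $\mathbb E\log f_0=\eta$, and $\mathbb E\log f_i=\zeta$ for $i\ge1$. For $i\ge1$ we also have $\mathbb E(1/f_i)\le1$, whence $\mathbb E|\log f_i|\le\zeta+2$.

Divide the support into classes according to the value of $(a_0,\dots,a_q)$. A class $F$ of probability $\theta$ has

$$|F|\ge\theta N^qe^{-a_0-1},\qquad|\pi_iF|\le N^he^{-a_i},$$

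and each of its members has probability at least $e^{a_0}N^{-q}$. When Lemma 2 is applied the powers of $N$ cancel, and we obtain

$$\delta\ge I(F)\,e^{2a_0}N^{-2q}\ge c\,\theta^{q+1}\exp\Big(-ha_0+\sum_{i\ge1}a_i\Big).$$

Define

$$W=ha_0-\sum_{i\ge1}a_i+\frac1{2q}\sum_{i\ge1}|a_i|.$$

The last inequality then reads

$$\theta\le C\,(\delta e^{W})^{1/(q+1)}\exp\Big(-\frac{1}{2q(q+1)}\sum_{i\ge1}|a_i|\Big).$$

Sum this over the classes with $W\le w$, first over $a_0$ and then over $a_1,\dots,a_q$. All the series are geometric, so

$$\mathbb P(W\le w)\le C(\delta e^w)^{1/(q+1)}$$

for every real $w$. Integrating over $w\le\log(1/\delta)$ gives $\mathbb EW\ge\log(1/\delta)-C$. On the other hand,

$$\mathbb EW\le h\eta-q\zeta+\zeta/2+C=h\xi-\zeta/2+C.$$

Together these give (D). ∎

**Lemma 4.** *Let $S_1,\dots,S_m$ be random elements of $X^q$, no two of which ever meet. Suppose that their joint law is invariant under permutations of the $S_b$, and under permutations of the entries of any one of them. Then*

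$$H(S_1,\dots,S_m\mid S_1^-,\dots,S_m^-)\le m\log N-\frac mh\log m+Cm. \tag{E}$$

*Proof.* Let $P_b=(S_1,\dots,S_{b-1})$, and put

$$\eta_b=q\log N-H(S_b\mid P_b),\qquad\zeta_b=h\log N-H(S_b^-\mid P_b),$$

$$\xi_b=\eta_b-\zeta_b=\log N-H(S_b\mid S_b^-,P_b).$$

These numbers are non-negative. The sequence $\xi_b$ is non-decreasing, by exchangeability and because conditioning does not increase entropy. By the chain rule the left side of (E) is at most $m\log N-\sum_b\xi_b$. Since $\log m!\ge m\log m-m$, it suffices to show that

$$\xi_b\ge\frac1h\log b-C\qquad(1\le b\le m). \tag{F}$$

Let $b<m$. By exchangeability,

$$\eta_{b+1}-\eta_b=H(S_{b+1}\mid P_b)-H(S_{b+1}\mid P_b,S_b),$$

which is the mutual information of $S_b$ and $S_{b+1}$ given $P_b$. Fix a value of $P_b$. The two tuples then have a common law $\mu$, to which Lemma 3 applies. Their joint law is concentrated on the pairs that do not meet, and these have probability $1-\delta$ under $\mu\otimes\mu$. The mutual information is the relative entropy of the joint law with respect to $\mu\otimes\mu$, so it is at least $-\log(1-\delta)\ge\delta$.

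Let $\delta_b\le 1$ be the average of $\delta$ over $P_b$. By (D) and Jensen's inequality,

$$\eta_{b+1}-\eta_b\ge\delta_b\ge c\exp(\zeta_b/2-h\xi_b).$$

Put $u_b=e^{-\xi_b/2}$ and $v_b=e^{-\eta_b/2}$, so that $v_b\le u_b\le1$. Since $e^{-\delta_b/2}\le1-\delta_b/4$,

$$v_b-v_{b+1}\ge v_b\delta_b/4\ge c\,u_b^{2h+1}\ge c\,v_b^{2h+1}. \tag{G}$$

By convexity, $v_{b+1}^{-2h}-v_b^{-2h}\ge2h\,v_b^{-2h-1}(v_b-v_{b+1})\ge c$. Hence $v_b\le Cb^{-1/(2h)}$.

Now sum (G) over the indices from $\lceil b/2\rceil$ to $b$. As $u_b$ is non-increasing, we get

$$c\,b\,u_b^{2h+1}\le v_{\lceil b/2\rceil}\le Cb^{-1/(2h)}.$$

Thus $u_b\le Cb^{-1/(2h)}$, which is (F) for $b<m$. The case $b=m$ follows from $\xi_m\ge\xi_{m-1}$, or from $\xi_1\ge0$ if $m=1$. ∎

*Proof of* (B). There are at most $2^N$ possible multisets of cluster sizes. Fix one that occurs, and let $\mathcal P$ be the family of separable partitions into $p$ clusters of these sizes. Let $m_j$ be the number of clusters of size at least $j$. Only indices with $m_j>0$ will be used. We have

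$$\sum_jm_j=N,\qquad m_j\le\min(p,N/j).$$

Choose a member of $\mathcal P$ uniformly at random, and order each of its clusters uniformly and independently. The resulting object $\Omega$ has entropy

$$H(\Omega)=\log|\mathcal P|+\sum_jm_j\log j.$$

Let $\Omega_j$ be the set of initial segments of length $j$ of the ordered clusters of size at least $j$. For $j\ge2$, let $\Omega_j^-$ be obtained from it by deleting last entries. The sets $\Omega_j$ determine $\Omega$. Since $\Omega_1\subseteq X$ and $\Omega_j^-\subseteq\Omega_{j-1}$, we have $H(\Omega_1)\le N\log2$ and $H(\Omega_j^-\mid\Omega_{j-1})\le m_{j-1}\log2$. Therefore

$$H(\Omega)\le2N\log2+\sum_{j\ge2}H(\Omega_j\mid\Omega_j^-).$$

For $j\le h$ we use the trivial bound $H(\Omega_j\mid\Omega_j^-)\le m_j\log N$.

For $j>h$, list $\Omega_j$ in uniformly random order as $T_1,\dots,T_{m_j}$. Given $\Omega_j^-$, the induced ordering of $\Omega_j^-$ is independent of $\Omega_j$. So $H(\Omega_j\mid\Omega_j^-)$ equals the entropy of the list of last entries of the $T_b$, given the list of the $T_b^-$. Let $S_b$ consist of the last $q$ entries of $T_b$. Conditioning only on the $S_b^-$ cannot decrease this entropy. The $S_b$ come from different clusters and have the symmetries required in Lemma 4. Hence

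$$H(\Omega_j\mid\Omega_j^-)\le m_j\log N-\frac{m_j}h\log m_j+Cm_j.$$

Add these estimates, and add to the right side the non-negative quantity $m_1\log N-\frac1h\sum_{j\le h}m_j\log m_j$. With $\alpha=1-1/h\ge\frac12$, the result is

$$\log|\mathcal P|\le\sum_jm_j\log\frac N{j\,m_j^{1/h}}+CN=\alpha N\log p+\sum_jm_j\log\frac{A_j}{m_j}+CN,$$

where $A_j=(m_j/p)^\alpha N/j$.

Since $\log u\le\sqrt u$, the $j$th term of the last sum is at most $\sqrt{A_jm_j}$. For $j\le N/p$ this is at most $\sqrt{Np/j}$, and these terms total at most $2N$. For $j>N/p$ it is at most $(N/j)\big(N/(jp)\big)^{\alpha/2}$, and these terms total at most $(1+2/\alpha)N$. Thus $\log|\mathcal P|\le\alpha N\log p+CN$. This proves (B), and with it Theorem 1. ∎

**3.** For Question (ii) a single expression covers the passage from two clusters to $N/2$.

**Theorem 2.** *Let $2\le p\le N$. Every set $X$ of $N$ points in $E_k$ satisfies*

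$$\log s_p(X)\le C\log\binom{N+p^2}{N}.$$

*If $k\ge4$ and $p\le N/2$, then some set $X$ of $N$ points in general position in $E_k$ satisfies*

$$\log s_p(X)\ge c\log\binom{N+p^2}{N}.$$

We shall use the inequalities

$$a\log(1+b/a)\le\log\binom{a+b}{a}\le a+a\log(1+b/a).$$

They show that the expression in the theorem has order $p^2\log(1+N/p^2)$ when $p^2\le N$, and order $N\log(1+p^2/N)$ when $p^2\ge N$.

*Proof.* For the upper bound we need a lemma of Haussler, Littlestone and Warmuth (15): a family of $n$ subsets of a finite set, of Vapnik–Chervonenkis dimension at most $d$, contains at most $dn$ unordered pairs differing in exactly one point. For sets cut off by half-spaces of $E_k$ one may take $d=k+1$.

Let $g$ be uniformly distributed over the maps $X\to\{1,\dots,p\}$ whose fibres, possibly empty, have pairwise disjoint hulls. Then $\log s_p(X)\le H(g)$. For $Y\subset X$ and $x\notin Y$, give the labels the ranks $0,\dots,p-1$ in decreasing order of their conditional probability of being $g(x)$, given $g|_Y$. Break ties by a fixed rule. Let $R(x,Y)$ be the rank of the true label. We claim that for every $Z\subseteq X$,

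$$\sum_{x\in Z}\mathbb E\,R(x,Z\setminus x)\le M:=(k+1)p^2. \tag{H}$$

Let $\omega(\gamma)=\mathbb P(g|_Z=\gamma)$. For any numbers $w_0\ge w_1\ge\cdots\ge w_{p-1}$ we have $\sum_i iw_i=\sum_{i<j}\min(w_i,w_j)$. So the left side of (H) is the sum of $\min(\omega(\gamma),\omega(\gamma'))$ over the unordered pairs of labellings of $Z$ that differ at exactly one point.

Consider the pairs in which that point receives two given labels $a,b$. Group together the labellings of positive weight that become equal when $a$ and $b$ are identified. Within a group, the fibres of $a$ are subsets of a fixed set cut off by half-spaces. Apply the lemma to the members of the group with $\omega>s$, and integrate over $s>0$. The group contributes at most $k+1$ times its total weight. Summing over the groups, and then over $\{a,b\}$, proves (H).

Let $x_1,\dots,x_N$ be a random ordering of $X$, independent of $g$, and put $R_n=R(x_n,\{x_1,\dots,x_{n-1}\})$. By (H), $\mathbb ER_n\le M/n$. A non-negative integer variable of mean at most $t$ has entropy at most that of the geometric law of mean $t$, namely

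$$\log(1+t)+t\log(1+1/t)\le\log(1+t)+1.$$

Given the ordering, the ranks $R_1,\dots,R_n$ determine $g(x_1),\dots,g(x_n)$. The conditional entropy of these $n$ labels is therefore at most

$$n+\log\binom{n+M}{n}. \tag{J}$$

If $N\le p^2$, taking $n=N$ proves the upper bound.

Suppose that $N>p^2$. Let $Y$ consist of the first $p^2$ points; by (J) their labels contribute $O(p^2)$. Put $\ell=\lceil N/p^2\rceil$. For $j>p^2$ the variable $\lfloor R(x_j,Y)/\ell\rfloor$ has mean at most $M/N$, again by (H). These variables together have entropy at most

$$N\log(1+M/N)+M\log(1+N/M)=O\big(p^2\log(1+N/p^2)\big).$$

Once they, the ordering and $g|_Y$ are known, each point has a known list of at most $\ell$ labels which includes its own.

Let $X_{ab}$ be the set of points whose lists contain both $a$ and $b$, so that $\sum_{a<b}|X_{ab}|\le N\binom\ell2$. For each pair, choose a hyperplane missing $X$ that separates the fibres of $a$ and $b$, and record which points of $X_{ab}$ lie on the side of $a$. By Harding's formula, which remains an upper bound without general position, there are at most $2(1+|X_{ab}|)^k$ possible records. The records determine $g$, because $g(x)$ is the only label in the list of $x$ that prevails over all the others. By concavity of the logarithm, their conditional entropy is at most

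$$\binom p2\big(\log2+k\log(1+2\ell^3)\big)=O\big(p^2\log(1+N/p^2)\big).$$

This completes the upper bound.

For the lower bound it is enough to work in $E_4$ and to ignore general position, since separable partitions survive a small perturbation in $E_k$. Take $p$ distinct lines $y=\lambda_ax+\mu_a$ in the plane, and lift the plane to $E_4$ by $(x,y)\mapsto(x,y,x^2,xy)$. The expression

$$\varphi_a=(y-\lambda_ax-\mu_a)^2-y^2$$

defines an affine function on $E_4$. At the lift of a point lying on at least one of the lines, the smallest $\varphi_a$ are exactly those of the lines through that point.

Take finitely many points on the lines, assign each to a line through it, and lift. Then $\varphi_a\le\varphi_b$ on cluster $a$, and $\varphi_b\le\varphi_a$ on cluster $b$. Within these two clusters equality can hold only at the lift of the intersection of the two lines, and this belongs to at most one of them. So their hulls are disjoint.

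On each line reserve one point lying on no other line. Different assignments now give different partitions into exactly $p$ clusters. There remain $N-p\ge N/2$ points at our disposal. Any that are not used below are placed on just one line.

First suppose that $p^2\le32N$. Take lines with $\binom p2$ distinct intersections. If $N-p<\binom p2$, use $N-p$ of the intersections. This gives $s_p(X)\ge2^{N/2}$, which suffices.

If $N-p\ge\binom p2$, put $r=\lfloor(N-p)/\binom p2\rfloor$. Replace the lifted intersection of lines $a$ and $b$ by $r$ very close points of $E_4$ at which $\varphi_a-\varphi_b$ takes distinct values. Divide these between $a$ and $b$ at any of $r+1$ small thresholds, giving the lower values to $a$. At all other points of the two clusters, $\varphi_a-\varphi_b$ has the correct sign and is bounded away from zero. The choices for different pairs are therefore independent, and

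$$\log s_p(X)\ge\binom p2\log(r+1)\ge\frac{p^2}4\log\max(2,N/p^2),$$

which again suffices.

Finally suppose that $p^2>32N$. Put

$$d=\big\lfloor\big(p^2/(4N)\big)^{1/3}\big\rfloor\ge2,\qquad w=\big\lfloor\big(N/(2d)\big)^{1/2}\big\rfloor\ge1.$$

Use the integer points with $1\le x\le w$ and $1\le y\le wd$, whose number lies between $N/8$ and $N/2$. Include among the lines all those with integer coefficients $1\le\lambda\le d$ and $-wd\le\mu<wd$; there are $2wd^2\le p$ of them. Each of the points lies on $d$ of these lines. Since $d^8\ge p^2/N$,

$$\log s_p(X)\ge\frac N8\log d\ge\frac N{64}\log(p^2/N),$$

as required. ∎

**4.** Theorem 1 measures what the disjointness of convex hulls, taken alone, saves in Cluster Analysis when the number of clusters is free. For data in general position in fixed dimension $k\ge3$, the proportion of all partitions that remain candidates is

$$N^{-N/\lceil k/2\rceil+o(N)},$$

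however the data are arranged. In three or four dimensions the number of candidates is reduced to about its square root, and in five or six to about its two-thirds power. Passing from an odd dimension to the next changes the count by at most an exponential factor.

For such data most candidates have many clusters. By (A) and (B), the proportion with at most $\varepsilon N$ clusters is at most $N(K^2\varepsilon^{1-1/h})^N$. This is exponentially small for a suitable $\varepsilon=\varepsilon(k)>0$.

The candidates can be listed without running through all partitions. Take the points in lexicographic order, and insert each in turn into an existing cluster or a new one, testing separability by linear programming. Each point lies outside the hull of its predecessors, so it can always form a new cluster. The search therefore has no dead ends, and only polynomially many tests are needed for each partition listed. Theorem 1 gives the cost of this search up to an exponential factor. A criterion with more structure, such as a sum of costs of the separate clusters, may of course be optimized faster by other means.

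**5.** Two questions remain. The first is whether, for $k\ge3$, the exponential factor in (A) really varies with the configuration, or whether $s(X)/s(X')=e^{o(N)}$ for all sets $X,X'$ of $N$ points in general position. The constants lost in §2 prevent the present argument from deciding this. The second is whether the lower bound of Theorem 2 holds for $k=3$. The construction above uses four coordinates, and the statement is false in the plane by (5).

**6.** Alon and Onn (2) showed that the maximum of $s_p(X)$ has order $N^{k\binom p2}$ for fixed $p$ and $k\ge3$. In the plane, an exponential bound on $s(X)$ follows from the theorem of Ajtai, Chvátal, Newborn and Szemerédi (3) on crossing-free graphs. Sharir and Welzl (4) obtained $O(12.24^N)$, and Ge, Shu and Xu (5) recently proved the planar bound $s_p(X)\le(CN/p)^{6p}$.

For points on the moment curve, separability means that no two clusters contain an alternating sequence of $k+2$ points. For that one configuration, (A) is an instance of the enumeration of pattern-avoiding set partitions by Gunby and Pálvölgyi (6).

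Lemma 1 is a multipartite form of the Grünbaum–Kalai–Sarkaria inequality, and I make no claim of novelty for it. The inequality was proved for piecewise linear embeddings by Adiprasito (7). Versions constraining only disjoint faces appear in (8), and the multipartite setting was studied by Kalai, Nevo and Novik (9). The proof above combines the parity argument of van Kampen (10) with the idea, due to Papadakis and Petrotou (11), of differentiating a quadratic form in characteristic two.

Lemma 2 uses the usual sampling proof of the crossing lemma. For crossing inequalities for simplices see Dey and Pach (12) and Hubard, Ndiaye and Solé-Pi (13). The use of such inequalities for counting goes back to (3), and was pursued for simplicial complexes by Dey and Shah (14). The principle that conditioning makes exchangeable variables nearly independent has been used for counting by Kozma, Meyerovitch, Peled and Samotij (16), among others. The new steps in §2 are Lemmas 3 and 4 and their application to clusters of unrestricted size.

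In §3, the passage from the lemma of (15) to an estimate of entropy follows the treatment of two labels by Haussler, Kearns and Schapire (17). The grid of points and lines is that of Elekes (18).
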